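# A Short Proof of the Universality of Liquid State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Markram proved that liquid state machines uniformly approximate every time invariant filter with fading memory, provided that their basis filters are time invariant, have fading memory and separate input histories, and that their readouts approximate continuous functions on compact sets. The inputs are either uniformly bounded, uniformly Lipschitz functions of time, or spike trains with a fixed minimal interspike interval. In this article we derive both theorems, for any finite number of input channels, from one short argument. Each input history is recorded as a point of a closed subset of the Hilbert cube. For a spike train the coordinates are the exponentials of its spike times. A single finite subcover then selects the basis filters, and a formula gives the function that the readout has to approximate. The proof uses no metric on inputs, no smoothing of spikes, and neither the Stone-Weierstrass nor the Arzelà-Ascoli Theorem.

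## 1 Introduction

We give a short, self-contained proof of the two universality theorems for liquid state machines in [1]. This model was introduced in [2] to describe real-time computation in neural circuits. It consists of a bank of filters, which stores information about past input, and a memoryless readout, which converts the present state of the bank into an output. The theorems say, roughly, that such machines can approximate every computation with fading memory as soon as the available filters can tell any two input histories apart and the readouts are flexible enough.

We use the terminology of [1]. Let $D$ be a set of inputs (vectors of functions of time, or of spike trains) that is closed under shifts. The shifted input $u^t$ is given by $u^t(s)=u(s+t)$ for a function, and by $u^t=\{s-t: s\in u\}$ for a spike train $u\subseteq\mathbb R$. A *filter* $G$ assigns to each $u\in D$ a function $Gu:\mathbb R\to\mathbb R$. It is *time invariant* if $(Gu^t)(s)=(Gu)(s+t)$ for all $u,s,t$. It has *fading memory* if $(Gu)(0)$ can be found approximately from approximate knowledge of the recent past of $u$. The exact definitions for the two kinds of input are given in sections 3 and 4.

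Fix a class $\mathcal B$ of basis filters and a class $\mathcal F$ of readout functions. A *liquid state machine* (LSM) over $\mathcal B$ and $\mathcal F$ is a filter of the form

$$(Mu)(t)=f\big((B_1u)(t),\dots,(B_mu)(t)\big),\qquad B_1,\dots,B_m\in\mathcal B,\quad f\in\mathcal F. \tag{1}$$

We call a filter $F$ *approximable* if for every $\varepsilon>0$ some such $M$ satisfies $|(Fu)(t)-(Mu)(t)|<\varepsilon$ for all $u\in D$ and all $t\in\mathbb R$.

The class $\mathcal B$ has the *pointwise separation property* if, whenever $u,v\in D$ differ on $(-\infty,0]$, some $B\in\mathcal B$ satisfies $(Bu)(0)\ne(Bv)(0)$. The class $\mathcal F$ has the *approximation property* if, for every $m$, every continuous real function on a compact subset of $\mathbb R^m$ is a uniform limit on that set of members of $\mathcal F$.

In section 2 we prove an approximation theorem for inputs that are coded by points of a compact set. Sections 3 and 4 supply the codes for analog input and for spike trains. This yields Theorems 3.1 and 4.1 of [1], whose numbers we retain.

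The proofs in [1] follow the method of Boyd and Chua [3]: one makes the input histories into a compact metric space and applies the Stone-Weierstrass Theorem. For analog input, compactness comes from the Arzelà-Ascoli Theorem. For spike trains, each spike is replaced by a tent function, and the metric is a weighted integral. Five lemmata (4.2 to 4.6 in [1]) then show that this distance distinguishes spike trains, describe its convergent sequences, establish compactness, and identify fading memory with continuity.

The later treatments known to us keep this method. Monzani and Prati [4] take the compactness of the spike train metric from [1], define fading memory as continuity in that metric, and apply the Stone-Weierstrass Theorem. For analog input, the Arzelà-Ascoli and Stone-Weierstrass Theorems are also the tools in the recent work [5, Remark 2.1 and Proposition 5.2].

Two observations shorten the proof. First, the definition of fading memory on spike trains constrains only finitely many spike times at once, if an absent spike is placed at $-\infty$. So it already describes a product topology, in which the minimal interspike interval is a closed condition. This removes the metric and all five lemmata. Second, the readouts are assumed to approximate *every* continuous function, so nothing is gained by producing a polynomial first. Any continuous function of finitely many basis filters will do, and a suitable one can be written down. This removes the Stone-Weierstrass Theorem.

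The individual devices are not new. In discrete time, Grigoryeva and Ortega [6] identified fading memory on uniformly bounded inputs with continuity in the product topology. Listing points in order, with an infinite value for missing ones, is customary for point processes. The compactness of spaces of uniformly discrete sets is also well known, see [7]. Formula (3) below is McShane's extension formula [8]. Inequalities like (2) are familiar from the proof of Korovkin's theorem [9], and the use of finite subcovers together with minima goes back to Stone's lattice argument [10]. Sugiura et al. [11,12] studied a related question, the universality of one fixed reservoir with polynomial readouts, in terms of the separation of neighborhoods of inputs (see also [13]). Our contribution is to combine these devices into a direct proof of the theorems of [1]. No result of the articles just cited is assumed.

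## 2 Separating Filters on a Compact Code Space Yield a Readout

By a *cube* we mean a product of countably many closed bounded intervals, with the product topology. Thus finitely many strict inequalities on coordinates define an open set. We use the standard fact that *a closed subset of a cube is compact*. Its short proof by bisection is recalled in the Appendix.

**Definition 2.1** *A* code *for $D$ is a map $\pi$ from $D$ onto a closed subset $X$ of a cube, such that $\pi(u)$ depends only on the part of $u$ in $(-\infty,0]$. A filter $G$ is* continuous in the code *if for every $u\in D$ and $\varepsilon>0$ there is an open subset $W$ of $X$ containing $\pi(u)$ such that*

$$|(Gv)(0)-(Gu)(0)|<\varepsilon\quad\text{for all } v\in D \text{ with } \pi(v)\in W .$$

For such a filter, $\pi(v)=\pi(u)$ implies $(Gv)(0)=(Gu)(0)$, since $\varepsilon$ is arbitrary. Hence $\hat G(\pi(u)):=(Gu)(0)$ defines a function $\hat G:X\to\mathbb R$, and the displayed condition says that $\hat G$ is continuous.

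**Theorem 2.1** *Let $\pi:D\to X$ be a code. Suppose that $\mathcal B$ is nonempty and has the pointwise separation property, and that $\mathcal F$ has the approximation property. If $F$ and all members of $\mathcal B$ are time invariant and continuous in the code, then $F$ is approximable.*

**Proof of Theorem 2.1:** Fix $\varepsilon>0$. For $B\in\mathcal B$ and $c>0$ consider the open set

$$V(B,c):=\Big\{(x,y)\in X\times X:\ \hat F(x)-\tfrac{\varepsilon}{2}<\hat F(y)+c\,|\hat B(x)-\hat B(y)|\Big\}.$$

These sets cover $X\times X$. Indeed, a pair $(x,x)$ lies in all of them. If $x\neq y$, then $x$ and $y$ are the codes of inputs that differ on $(-\infty,0]$. So $\hat B(x)\ne\hat B(y)$ for some $B\in\mathcal B$, and $(x,y)\in V(B,c)$ for large $c$.

Since $X\times X$ is a closed subset of a cube, finitely many sets $V(B_1,c_1),\dots,V(B_m,c_m)$ cover it. Therefore

$$\hat F(x)-\tfrac{\varepsilon}{2}<\hat F(y)+\sum_{i=1}^m c_i\,|\hat B_i(x)-\hat B_i(y)|\qquad\text{for all }x,y\in X. \tag{2}$$

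Put $L(x):=(\hat B_1(x),\dots,\hat B_m(x))$, and define for $z\in\mathbb R^m$

$$h(z):=\min_{y\in X}\Big(\hat F(y)+\sum_{i=1}^m c_i\,|z_i-\hat B_i(y)|\Big). \tag{3}$$

The minimum exists because $X$ is compact, and $h$ is continuous because $|h(z)-h(z')|\le\sum_i c_i|z_i-z_i'|$. For every $x\in X$ we have

$$\hat F(x)-\tfrac{\varepsilon}{2}\ \le\ h(L(x))\ \le\ \hat F(x).$$

The left inequality follows from (2), and the right one from the choice $y=x$ in (3).

Choose $f\in\mathcal F$ with $|f-h|\le\varepsilon/4$ on the compact set $L(X)$, and let $M$ be the LSM (1). Given $u\in D$ and $t\in\mathbb R$, put $x:=\pi(u^t)$. Time invariance of $F$ and of the $B_i$ gives

$$|(Fu)(t)-(Mu)(t)|=|\hat F(x)-f(L(x))|\le\tfrac{\varepsilon}{2}+\tfrac{\varepsilon}{4}<\varepsilon. \qquad\square$$

## 3 Universality for Analog Input

Fix $K,K'>0$ and $n\ge1$. Let $U$ be the set of functions $u:\mathbb R\to[-K,K]$ with $|u(s)-u(t)|\le K'|s-t|$ for all $s,t$, and let $D=U^n$. A filter $G$ on $U^n$ has *fading memory* if for every $u\in U^n$ and $\varepsilon>0$ there are $\delta,T>0$ such that $|(Gv)(0)-(Gu)(0)|<\varepsilon$ for all $v\in U^n$ with

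$$|v_j(t)-u_j(t)|<\delta\qquad\text{for all } j\le n \text{ and } t\in[-T,0]. \tag{4}$$

Here we have used the maximum norm on $\mathbb R^n$. Any other norm gives the same notion.

**Theorem 3.1** (Maass and Markram [1], see also [2]) *Let $\mathcal B$ be a class of time invariant fading memory filters on $U^n$ with the pointwise separation property, and let $\mathcal F$ have the approximation property. Then every time invariant fading memory filter on $U^n$ is approximable by LSMs over $\mathcal B$ and $\mathcal F$. If all members of $\mathcal F$ are continuous, then no other filter is approximable.*

**Proof of Theorem 3.1:** Let $Q$ be the set of rational numbers $\le0$, and code an input by its samples, $\pi(u):=(u_j(q))_{j\le n,\,q\in Q}$. These lie in the closed set

$$X:=\big\{x\in[-K,K]^{\{1,\dots,n\}\times Q}:\ |x_{j,q}-x_{j,r}|\le K'|q-r|\ \text{ for all } j,q,r\big\}.$$

Every $x\in X$ is the code of an input: extend each Lipschitz function $q\mapsto x_{j,q}$ by continuity to $(-\infty,0]$, and keep it constant after time $0$.

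By Theorem 2.1, the first claim follows once we show that each fading memory filter $G$ is continuous in this code. Given $u$ and $\varepsilon$, take $\delta$ and $T$ from the definition of fading memory. Choose a finite set $S\subseteq Q$ that has a point within $\delta/(3K')$ of each $t\in[-T,0]$. The set

$$W:=\{x\in X:\ |x_{j,q}-u_j(q)|<\delta/3\ \text{ for all } j\le n,\ q\in S\}$$

is open in $X$ and contains $\pi(u)$. If $\pi(v)\in W$, $t\in[-T,0]$, and $q\in S$ is nearest to $t$, then

$$|v_j(t)-u_j(t)|\le|v_j(q)-u_j(q)|+2K'|t-q|<\delta .$$

Thus (4) holds, and $|(Gv)(0)-(Gu)(0)|<\varepsilon$ as required.

For the second claim, let $F$ be approximable. Every LSM (1) is time invariant, and the identity that expresses this passes to the limit $F$. Given $u$ and $\varepsilon$, choose an LSM $M$ within $\varepsilon/3$ of $F$. Since its readout is continuous, there is $\eta>0$ such that $|(Mv)(0)-(Mu)(0)|<\varepsilon/3$ whenever $|(B_iv)(0)-(B_iu)(0)|<\eta$ for all $i\le m$. Fading memory of $B_i$ provides $\delta_i,T_i$ for this $u$ and $\eta$. With $\delta:=\min_i\delta_i$ and $T:=\max_iT_i$, condition (4) now implies $|(Fv)(0)-(Fu)(0)|<\varepsilon$. $\square$

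## 4 Universality on Spike Trains

Fix $\Delta>0$ and $n\ge1$. Let $U_\Delta$ consist of all sets $u\subseteq\mathbb R$ in which distinct points are at least $\Delta$ apart, and let $D=U_\Delta^n$. For $u\in U_\Delta$, let $N(u)\in\{0,1,\dots,\infty\}$ be the number of spikes of $u$ in $(-\infty,0]$, and list these spikes as $s_1(u)>s_2(u)>\cdots$.

**Definition** (from [1]): Let $\delta>0$, and let $\ell$ be a positive integer. We call $v\in U_\Delta$ *$(\delta,\ell)$-close to* $u\in U_\Delta$ if the following conditions hold.

i) If $N(u)\ge\ell$, then $N(v)\ge\ell$ and $|s_k(v)-s_k(u)|\le\delta$ for all $k\le\ell$.

ii) If $N(u)<\ell$, then $N(v)\ge N(u)$ and $|s_k(v)-s_k(u)|\le\delta$ for all $k\le N(u)$, and the remaining spikes of $v$ in $(-\infty,0]$ occur at times $\le-\ell$.

For $u,v\in U_\Delta^n$ we require this in each channel. A filter $G$ on $U_\Delta^n$ has *fading memory on spike trains* if for every $u$ and $\varepsilon>0$ there are $\delta$ and $\ell$ such that $|(Gv)(0)-(Gu)(0)|<\varepsilon$ for all $v$ that are $(\delta,\ell)$-close to $u$.

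Note: In [1] this condition is written for a time $t$ and used for $t=0$. We assume it only for $t=0$. Both this condition and the separation of spike trains are spelled out there for one channel. For $n$ channels, separation is understood on $U_\Delta^n$, as in section 1.

**Theorem 4.1** (Maass and Markram [1]) *Let $\mathcal B$ be a class of time invariant filters on $U_\Delta^n$ with fading memory on spike trains. Suppose that $\mathcal B$ has the pointwise separation property and that $\mathcal F$ has the approximation property. Then every time invariant filter on $U_\Delta^n$ with fading memory on spike trains is approximable by LSMs over $\mathcal B$ and $\mathcal F$.*

**Proof of Theorem 4.1:** Code an input $u=(u_1,\dots,u_n)$ by the numbers

$$\pi(u)_{j,k}:=\begin{cases}e^{s_k(u_j)} & \text{if } k\le N(u_j),\\ 0 & \text{if } k>N(u_j),\end{cases}\qquad j\le n,\quad k\in\mathbb N=\{1,2,\dots\}.$$

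Since successive spikes are at least $\Delta$ apart, $\pi(u)$ lies in the closed set

$$X:=\big\{x\in[0,1]^{\{1,\dots,n\}\times\mathbb N}:\ x_{j,k+1}\le e^{-\Delta}x_{j,k}\ \text{ for all } j,k\big\}.$$

Every $x\in X$ is the code of an input, namely the one with $u_j=\{\log x_{j,k}:\ k\in\mathbb N,\ x_{j,k}>0\}$.

By Theorem 2.1, it remains to show that each filter $G$ with fading memory on spike trains is continuous in this code. Given $u$ and $\varepsilon$, take $\delta$ and $\ell$ from the definition. Let $W$ consist of those $x\in X$ that satisfy, for all $j\le n$ and $k\le\ell$,

$$e^{s_k(u_j)-\delta}<x_{j,k}<e^{s_k(u_j)+\delta}\qquad\text{if } k\le N(u_j), \tag{5}$$

$$x_{j,k}<e^{-\ell}\qquad\text{if } k>N(u_j). \tag{6}$$

These are finitely many strict inequalities, all satisfied by $\pi(u)$. So $W$ is open in $X$ and contains $\pi(u)$.

Suppose that $\pi(v)\in W$, and fix a channel $j$. By (5), for each $k\le\min(\ell,N(u_j))$ the spike $s_k(v_j)$ exists and lies within $\delta$ of $s_k(u_j)$. If $N(u_j)<\ell$, apply (6) with $k=N(u_j)+1$. It shows that $s_k(v_j)$, if it exists, lies before time $-\ell$, and hence so do all older spikes of $v_j$. Thus $v$ is $(\delta,\ell)$-close to $u$, and $|(Gv)(0)-(Gu)(0)|<\varepsilon$. $\square$

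**Remark 4.2** If all members of $\mathcal F$ are continuous, then the converse holds here too: every approximable filter is time invariant and has fading memory on spike trains. Indeed, $(\delta,\ell)$-closeness only becomes more restrictive when $\delta$ decreases or $\ell$ increases. So the last paragraph of the proof of Theorem 3.1 applies, with $\ell:=\max_i\ell_i$ in place of $T$ and closeness in place of (4).

## 5 Conclusions

We have obtained both universality theorems of [1], under their original hypotheses, from one finite subcover of the set of pairs of input histories. The two kinds of input differ only in their coordinates. An analog input is described by its values at given times, and a spike train by the times of its last, second last and earlier spikes. In each case the admissible histories are defined by non-strict inequalities, which gives compactness, and fading memory requires control of only finitely many coordinates, which gives continuity.

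Much of the work in the original proof concerns spike trains with different numbers of spikes, and spikes that recede into the remote past. In the exponential code a receding spike is a coordinate that tends to $0$, and an absent spike is a coordinate that equals $0$. These cases therefore need no separate convergence argument.

Like the proof in [1], ours gives no bound on the number $m$ of basis filters. Inequality (2) does show what suffices for a given target and accuracy. Up to the permitted error, each difference between target outputs should be bounded by a fixed multiple of the distance between the corresponding states of the filter bank.

## 6 Appendix

**Proof that a closed subset of a cube is compact:** This is the classical bisection argument. Suppose that an open cover of a cube $I_1\times I_2\times\cdots$ has no finite subcover. Halve the cube repeatedly, along the coordinates $1;\ 1,2;\ 1,2,3;\ \dots$ in turn, and always keep a closed half that is not covered by finitely many members of the cover. In each coordinate $k$ the retained intervals shrink to a point $x_k$.

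Some member of the cover contains $x=(x_1,x_2,\dots)$. Being open, it contains all points whose first $r$ coordinates are within $\eta$ of those of $x$, for some $r$ and some $\eta>0$. It therefore contains one of the retained boxes, a contradiction. So the cube is compact. For a closed subset, add its complement to the given cover. $\square$
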